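\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Good Representations in RL Are Linear,\\ at a Quasi-Polynomial Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

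\begin{document}
\maketitle

\begin{abstract}
A function class is a good representation for an MDP if it approximates the action-value functions of all stationary policies with a small uniform error. Linear features with this property permit efficient planning when their error is small relative to their dimension. We show that every good representation can be replaced by a linear one of essentially the same dimension, and we determine the cost in accuracy. If a class of pseudo-dimension $d$, such as a class of neural networks, has error $\epsilon$, then there are $d+1$ linear features with error $\epsilon\,(dH\log(1/\epsilon))^{O(\log d)}$, where $H=1/(1-\gamma)$. Nothing is assumed about the dynamics, and the bound is independent of the numbers of states and actions. A blowup of $H^{\Omega(\log d)}$ is unavoidable, even when polynomially many features are allowed. The proof rests on an analogue of the Kiefer--Wolfowitz theorem for the non-convex set of action-value functions. It also shows that the transition kernel has approximately rank $d$ at the states where actions matter, so that policy iteration with the original class needs data from only $d$ anchor pairs.
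\end{abstract}

\section{Introduction}

\citet{LSW20}, responding to \citet{DKWY20}, show that $d$ linear features which approximate the action-value functions of all policies to accuracy $\epsilon$ suffice for efficient planning when $\epsilon\sqrt d$ is small. They end by pointing to sparse and non-linear classes. The attraction of such classes is that they ought to represent many more environments. A neural network with $d$ weights can express far more than a $d$-dimensional subspace, so one expects many MDPs to have a good network but no good features.

We show that this expectation is correct down to a certain accuracy and wrong beyond it. Let $H$ be the effective horizon, and suppose for this paragraph that $d$ and $H$ are polynomially related. There are constants $0<c<C$ with the following properties.
\begin{itemize}
\item Some MDPs are represented with error $H^{-c\log d}$ by a class of pseudo-dimension $d$, while any $k\le d^{10}$ linear features have error $\Omega(1/\sqrt k)$. This is exactly the regime in which features give no guarantee.
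\item Every MDP that is represented with error $\epsilon= H^{-C\log d}$ by a class of pseudo-dimension $d$ has $d+1$ linear features with error at most $\sqrt\epsilon$. This is far inside the useful regime.
\end{itemize}
It matters that the number of features in the second statement does not grow with the accuracy. By the Johnson--Lindenstrauss lemma, even the $m$ unit vectors are approximated to accuracy $\delta$ by $O(\log(m)/\delta^2)$ features, and these are the features used in the lower bound of \citet{DKWY20}.

Section~\ref{sec:setup} fixes the setting. The lower bound is in Section~\ref{sec:neg}, and the main theorem is in Section~\ref{sec:pos}. Its proof finds one policy near which the action-value function can be moved in every direction that any policy can reach. This policy solves an optimal design problem, which is analysed in Section~\ref{sec:design}. Section~\ref{sec:rl} gives the consequences for planning.

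\paragraph{Related work}
The linear version of the assumption has been studied with a simulator \citep{LSW20,WGKS22} and online \citep{WGS23,KZW26}. For general classes it appears in the analysis of policy iteration with neural networks \citep{HHK21} and in offline learning \citep{FKSX22}. The closest structural result is by \citet{WGS23}. They start from good \emph{linear} features and show that the MDP becomes a linear MDP once the states where all actions have similar values are skipped. We borrow their notion of the range of a state, and their observation that functions dominated by the range can be simulated by changing the policy. We are not aware of an earlier result that linearises a general class while keeping its dimension.

\citet{DTL19} show that the value functions form a polytope, which need not be convex, and that varying the policy on a set of states fills out part of an affine space. Lemma~\ref{lem:flat} is a quantitative form of the latter fact. \citet{AM26} describe sets of value functions by parametric linear systems, and \citet{BDD19} propose building features from value functions. For convex symmetric sets, \citet{MH63} proved that a set far from all $d$-dimensional subspaces contains a $(d+1)$-dimensional ball, with a polynomial loss in the radius. Proposition~\ref{prop:dichotomy} is the corresponding statement for action-value functions, and the negative result shows that for these the loss cannot be polynomial. The maximal-volume argument we use is standard \citep{GT01}. Deriving polynomial inequalities from the growth of an extremal function is a classical method of pluripotential theory \citep{PP86}.

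\paragraph{Notation}
An unadorned $\norm{\cdot}$ is the maximum norm of a real or complex vector, or the induced norm of a matrix. Products, quotients, absolute values and inequalities of vectors are coordinatewise, and a vector multiplying a matrix is treated as a diagonal matrix. The indicator of a set $R$ is $\one_R$. A \emph{spanner} of a compact set of vectors is a linearly independent subset such that every vector in the set is a combination of its elements with coefficients in $[-1,1]$. Maximising a determinant shows that one always exists \citep{AK08}.

\section{Problem setup}\label{sec:setup}

Consider an MDP with a finite state space $\cS$, actions $[A]$, state-action pairs $\cX=\cS\times[A]$, rewards $r\in[0,1]^\cX$, transition matrix $P\in\R^{\cX\times\cS}$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Policies are stationary and may randomise. We identify a policy with the linear map $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$, so its action-value function is the unique solution of $Q^\pi=r+\gamma P\pi Q^\pi$. The set $\cQ$ of all action-value functions is compact.

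\begin{definition}
A class $\cF\subset\R^\cX$ has \emph{error} at most $\epsilon$ if for every $Q\in\cQ$ there is an $f\in\cF$ with $\norm{Q-f}\le\epsilon$. Its \emph{pseudo-dimension} is the largest $m$ for which there are $x_1,\dots,x_m\in\cX$ and $t_1,\dots,t_m\in\R$ such that $\{i:f(x_i)>t_i\}$ ranges over all subsets of $[m]$ as $f$ ranges over $\cF$.
\end{definition}

A $d$-dimensional subspace has pseudo-dimension $d$, and a finite class has pseudo-dimension at most $\log_2|\cF|$. For ReLU networks it is polynomial in the number of weights \citep{AB99}.

The \emph{range} of $Q\in\C^\cX$ at state $s$ is $\Delta_Q(s)=\max_{a,a'}|Q(s,a)-Q(s,a')|$. We write $\Delta^\pi$ for $\Delta_{Q^\pi}$ and $\bar\Delta(s)=\max_\pi\Delta^\pi(s)\le H$. For any two policies, $|(\mu-\pi)Q|\le\Delta_Q$. Let $G_\pi=(I-\gamma P\pi)^{-1}\gamma P$, which has norm at most $H$. Subtracting Bellman equations gives
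\begin{align}\label{eq:pdl}
Q^\mu=Q^\pi+G_\pi(\mu-\pi)Q^\mu\,,\qquad G_\mu=G_\pi+G_\pi(\mu-\pi)G_\mu\,.
\end{align}
The structure we want to find is the following.

\begin{definition}\label{def:linear}
The MDP is \emph{$(d,\delta)$-linear} if both of the following hold.
\begin{enumerate}
\item[(i)] There are policies $\pi_1,\dots,\pi_{d+1}$ such that every $Q\in\cQ$ is within distance $\delta$ of $\sum_jc_jQ^{\pi_j}$ for some $c\in[-1,1]^{d+1}$.
\item[(ii)] There are \emph{anchors} $x_1,\dots,x_d\in\cX$ and a map $\phi:\cX\to[-1,1]^d$ such that for all $x\in\cX$ and all policies $\pi$,
\[
\gamma\sum_{s}\Delta^\pi(s)\,\Big|P(s|x)-\sum_{i=1}^d\phi_i(x)P(s|x_i)\Big|\le\delta/H\,.
\]
\end{enumerate}
\end{definition}

Part (i) provides $d+1$ linear features with error $\delta$. Part (ii) says that the kernel has approximately rank $d$ when each next state is weighted by how much the choice of action matters there.

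We will twice use the fact that $\cQ$ contains a flat piece near any policy with large ranges. The proof is in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
Let $\pi$ be a policy, $u\in(0,\infty)^\cS$ and $B\ge1$, and suppose that $\Delta_{G_\pi g}\le Bu$ for all $g\in\R^\cS$ with $|g|\le u$. Let $\theta>0$ and $R=\{s:\Delta^\pi(s)\ge\theta u(s)\}$. Then there is a $Q_0$ such that $Q_0+G_\pi g\in\cQ$ whenever $|g|\le\frac{\theta}{8B}\,u\one_R$.
\end{lemma}

\section{Negative result}\label{sec:neg}

At moderate accuracy, non-linear classes are much more expressive than linear ones. The example is a tree of four-state components. Each component stores two bits, of which a stationary policy can preserve only one.

\begin{proposition}\label{prop:neg}
Let $T\ge2$ be an integer, $j\in[T]$, $N=\sum_{i=0}^j\binom Ti$ and $H>T+1$. There is an MDP with two actions and effective horizon $H$ such that
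\begin{enumerate}
\item[(a)] some class of pseudo-dimension at most $18(T+4)N$ has error at most $(T/(H-1))^j$, and
\item[(b)] no subspace of dimension $1\le k\le2^{T-2}$ has error smaller than $1/(6\sqrt k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=T/(H-1)$. The nodes of the tree are the words $v$ over $\{1,2\}$ of length less than $T$. There is a state $(v,\sigma)$ with reward $1/2$ for each node $v$ and $\sigma\in\{\pm1\}^2$. There are also two absorbing states $\pm$ with rewards $1/2\pm1/H$. Action $i\in\{1,2\}$ at $(v,\sigma)$ has the following effect. With probability $1-p$ the process stays at node $v$, keeps $\sigma_i$ and resamples the other bit uniformly. With probability $p$ it \emph{exits} $v$ with sign $\sigma_i$. An exit from the root leads to the absorbing state of that sign. An exit from the $l$th child of $u$ leads to $(u,\sigma')$, where $\sigma'_l$ is the sign of the exit and the other bit is uniform.

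The number of steps $\tau$ spent at a node is geometric whatever the policy, and
\[
\rho=\E[\gamma^\tau]=\frac{\gamma p}{1-\gamma(1-p)}=\frac1{1+1/T}\,.
\]
Fix a policy and let $V=\pi Q^\pi-H/2$ and $Q=Q^\pi-H/2$. The expectation of $V$ after an exit from $v$ with sign $\pm1$ is $c_v\pm b_v$. At the root $(c_v,b_v)=(0,1)$, and for every node $v$ we have
\[
c_{vi}=\frac14\sum_\sigma V(v,\sigma)\,,\qquad b_{vi}=\frac14\sum_\sigma\sigma_iV(v,\sigma)\,,
\]
which we take as a definition when $v$ is a leaf. By the Bellman equation there is a number $m_v$ with
\begin{align}\label{eq:gadget}
Q((v,\sigma),i)=m_v+\sigma_i\,\gamma\big((1-p)b_{vi}+pb_v\big)\qquad\text{for all }\sigma\text{ and }i\,.
\end{align}
Choose $\sigma$ so that $\sigma_ib_{vi}=|b_{vi}|$ for both $i$. Since $V$ is an average of $Q$ over the actions,
\[
|b_{v1}|+|b_{v2}|=\frac{V(v,\sigma)-V(v,-\sigma)}2\le(1-p)\max_i|b_{vi}|+p|b_v|\,.
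\]
Rearranging gives
\begin{align}\label{eq:either}
\max_i|b_{vi}|\le|b_v|\qquad\text{and}\qquad\min_i|b_{vi}|\le p|b_v|\,.
\end{align}

For (a), call the child with the smaller $|b_{vi}|$ light, breaking ties arbitrarily. Let $U$ be the set of nodes reached from the root with fewer than $j$ light steps. Then $|U|=\sum_{i<j}\sum_{t<T}\binom ti=N-1$, and the other nodes form at most $N$ subtrees. The root $v$ of such a subtree has $|b_v|\le p^j$ by \eqref{eq:either}. Let $\psi_v\in\R^\cX$ equal $\rho^{t+1}$ at the nodes $t\ge0$ levels below $v$ and zero elsewhere. Conditioning on the exit from $v$ shows that $|Q-c_v\psi_v|\le p^j$ on the subtree.

Consider the dictionary consisting of the constant function, the indicators of the state-action pairs and all the $\psi_v$. It has at most $9\cdot2^T$ elements and does not depend on the policy. Let $\cF$ be the set of linear combinations of at most $9N$ of them. Using indicators on $U$ and on the absorbing states, we see that $\cF$ has error at most $p^j$. If $\cF$ has pseudo-dimension $m$, then $m+1\le9\cdot2^T$, and Sauer's lemma applied to each support gives $2^m\le(9\cdot2^T)^{9N}(m+1)^{9N}$. Hence $m\le18(T+4)N$.

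For (b), associate with each leaf $v$ the functional
\[
\chi_v(Q)=\tfrac12\big[Q((v,(1,1)),1)-Q((v,(-1,1)),1)\big]\,.
\]
Let $\pi_v$ play, at each proper ancestor of $v$, the index of the child leading to $v$, and let it play action $1$ elsewhere. If action $i$ is played throughout a node $u$, then \eqref{eq:gadget} gives $b_{ui}=\rho b_u$, and the other coefficient vanishes. Therefore $\chi_u(Q^{\pi_v})$ is $\rho^T$ when $u=v$ and zero for all other leaves $u$. Suppose a $k$-dimensional subspace has error $\delta$. Restricting to $2k$ leaves, the matrix $\rho^TI_{2k}$ is entrywise within $\delta$ of a matrix of rank at most $k$. Its squared Frobenius distance to such matrices is $k\rho^{2T}$, so $4k^2\delta^2\ge k\rho^{2T}\ge k/9$.
\end{proof}

Taking $j$ proportional to $T$ gives the following, as checked in Appendix~\ref{app:neg}.

\begin{corollary}\label{cor:neg}
For every $m\ge1$ there is a $c>0$ such that the following holds for all sufficiently large $d$ and all $H\ge\log^3d$. There is an MDP for which a class of pseudo-dimension at most $d$ has error at most $H^{-c\log d}$, while no subspace of dimension $1\le k\le d^m$ has error smaller than $1/(6\sqrt k)$.
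\end{corollary}

The ratio of the two errors is $H^{\Omega(\log d)}$. Scaling down the rewards shows that the same ratio occurs at every finer accuracy.

\section{Positive result}\label{sec:pos}

The main theorem says that the blowup is never much worse than in Corollary~\ref{cor:neg}. Throughout this section $d\ge1$ is an integer, $\epsilon\in(0,1]$ and
\[
\ell=\lceil\log_2(2H/\epsilon)\rceil\,,\qquad\Gamma=(2dH\ell)^{C\log(2d)}\,,
\]
where $C$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:main}
If some class of pseudo-dimension at most $d$ has error at most $\epsilon$, then the MDP is $(d,\Gamma\epsilon)$-linear.
\end{theorem}

The theorem is a consequence of a statement about $\cQ$ alone.

\begin{proposition}\label{prop:dichotomy}
If the MDP is not $(d,\Gamma\epsilon)$-linear, then there are a $(d+1)$-dimensional subspace $W\subset\R^\cX$ and a function $Q_0$ such that $Q_0+v\in\cQ$ for all $v\in W$ with $\norm v\le(d+2)\epsilon$.
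\end{proposition}

The difficulty is that the directions in which $\cQ$ is wide belong to different policies, and Section~\ref{sec:neg} shows that these policies can be in conflict. Our tool for combining them is an analogue of the theorem of \citet{KW60}.

Call $w\in(0,\infty)^\cS$ a \emph{$B$-stable weight}, where $B\ge1$, if for every policy $\pi$ and every $g\in\R^\cS$ with $|g|\le w$,
\[
\Delta^\pi\le w\qquad\text{and}\qquad\Delta_{G_\pi g}\le Bw\,.
\]
Given vectors $(p_s)_{s\in\cS}$ in $\R^n$ and $u\in[0,\infty)^\cS$, define the zonotope $Z(u)=\{\sum_sg(s)p_s:|g|\le u\}$. It is increasing in $u$, and $Z(u+u')=Z(u)+Z(u')$.

\begin{theorem}\label{thm:design}
Let $w$ be a $B$-stable weight, let $(p_s)_{s\in\cS}$ span $\R^n$ and let $\alpha\in(0,1]$. There is a policy $\pi$ such that
\[
Z(\Delta^{\pi'})\subset\Lambda Z(\Delta^\pi)+\alpha Z(w)\qquad\text{for all policies }\pi'\,,
\]
where $\Lambda=(2B/\alpha)^{C'\log(2n)}$ and $C'$ is a universal constant.
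\end{theorem}

This is proved in Section~\ref{sec:design}. The constant weight $H$ is $2H$-stable, but to obtain an error that is nearly linear in $\epsilon$ we need a weight that follows the ranges closely. The next lemma lets us build one.

\begin{lemma}\label{lem:switch}
For any policies $\pi,\mu$ and any $g$ with $|g|\le\Delta^\pi$, we have $\Delta_{G_\mu g}\le288\ell H^3\bar\Delta+2H\epsilon$.
\end{lemma}

\begin{proof}
Let $\theta>0$ and let $h$ be supported on $U=\{s:\Delta^\pi(s)\ge\theta\}$ with $\norm h\le\theta$. We first show that $\Delta_{G_\mu h}\le144H^3\bar\Delta$. Put $\theta'=\theta/(3H)$. By Brouwer's theorem there is a $\lambda\in[0,1]^\cS$ such that the policy $\nu=\pi+\lambda(\mu-\pi)$ satisfies $\lambda=\theta'/\max(\theta',\Delta^\nu)$. Then $|(\nu-\pi)Q^\nu|\le\theta'$, so $\norm{Q^\nu-Q^\pi}\le H\theta'$ by \eqref{eq:pdl}. Hence $R=\{s:\Delta^\nu(s)\ge\theta'\}$ contains $U$. Moreover, $\nu$ agrees with $\mu$ outside $R$.

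By \eqref{eq:pdl}, $G_\mu h=G_\nu h'$ with $h'=h+(\mu-\nu)G_\mu h$. This function is supported on $R$ and has norm at most $3H\theta$. Lemma~\ref{lem:flat}, applied to $\nu$ with $u=1$, $B=2H$ and threshold $\theta'$, shows that both $Q_0\pm G_\mu h/(144H^3)$ lie in $\cQ$. Half their difference has range at most $\bar\Delta$, as claimed.

Now split $g$ into its restrictions to the sets $\{2^{-i}H<\Delta^\pi\le2^{1-i}H\}$ for $i\in[\ell]$, and a remainder of norm at most $2^{-\ell}H\le\epsilon$. The claim applies to one half of each restriction, and the remainder contributes at most $2H\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
Let $n=d+1$ and consider the compact set $\cZ=\{\gamma Pg:|g|\le\Delta^\pi\text{ for some }\pi\}$. Let $D_0=1$, and let $D_k$ be the maximum of $|\det(z_j(x_i))_{i,j\le k}|$ over $z_j\in\cZ$ and $x_i\in\cX$. Define
\[
\beta=\min\{D_{k+1}/D_k:0\le k\le d,\ D_k>0\}\,,\qquad\delta=(n+1)H\beta\,.
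\]

\emph{Step 1: the MDP is $(d,\delta)$-linear.}
Let $k$ attain the minimum and let $M=(z_j(x_i))_{i,j\le k}$ attain $D_k$. Put $\phi(x)^\top=(z_1(x),\dots,z_k(x))M^{-1}$. Cramer's rule and maximality give $|\phi_i(x)|\le1$. Border $M$ with a row $x$ and a column $z\in\cZ$. The Schur complement formula gives
\begin{align}\label{eq:cross}
\Big|z(x)-\sum_{i\le k}\phi_i(x)z(x_i)\Big|\le D_{k+1}/D_k=\beta\,.
\end{align}
Maximising over $z=\gamma Pg$ with $|g|\le\Delta^\pi$, and padding $\phi$ with zeros, proves part (ii) of Definition~\ref{def:linear}.

Fix a policy $\pi_0$. By \eqref{eq:pdl}, $Q^\pi=Q^{\pi_0}+(I-\gamma P\pi_0)^{-1}z^\pi$ with $z^\pi=\gamma P(\pi-\pi_0)Q^\pi\in\cZ$. Replacing $z^\pi$ by $\sum_iz^\pi(x_i)\phi_i$ gives a function $\bar Q^\pi$, which is within $H\beta$ of $Q^\pi$ by \eqref{eq:cross}. The $\bar Q^\pi$ form a compact set spanning at most $n$ dimensions. Choose $\pi_1,\dots,\pi_n$ so that the $\bar Q^{\pi_j}$ include a spanner. These policies satisfy part (i) with error $(n+1)H\beta=\delta$. The hypothesis of the proposition therefore implies $\delta>\Gamma\epsilon$.

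\emph{Step 2: a stable weight.}
Let $w=\sum_{j=1}^n\Delta^{\pi_j}+2\delta$. Part (i) gives $\bar\Delta\le w$. Any $g$ with $|g|\le w$ is a sum of $n$ functions bounded by the $\Delta^{\pi_j}$ and one bounded by $2\delta$. By Lemma~\ref{lem:switch} and $\epsilon\le\delta$, for every policy $\mu$,
\[
\Delta_{G_\mu g}\le n(288\ell H^3\bar\Delta+2H\epsilon)+4H\delta\le Bw\,,\qquad B=300n\ell H^3\,.
\]

\emph{Step 3: one policy is wide in $n$ directions.}
Since $\beta>0$, we have $D_n\ge\beta D_{n-1}>0$. From now on let $M=(z_j(x_i))_{i,j\le n}$ attain $D_n$. The entries of $M^{-1}$ are at most $1/\beta$ in absolute value. Put $p_s=(\gamma P(s|x_i))_{i\le n}$. Each column of $M$ lies in $Z(\Delta^{\pi'})$ for some $\pi'$, so the $p_s$ span $\R^n$. Apply Theorem~\ref{thm:design} with $\alpha=1/(20n^3H)$ to obtain $\pi$ and $\Lambda$, and let
\[
R=\{s:\Delta^\pi(s)\ge(\alpha/\Lambda)w(s)\}\,.
\]
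Fix $\xi\in\R^n$ with $\norm\xi_1=1$. The support function of $Z(u)$ at $\xi$ is $h(u)=\sum_su(s)|\ip{\xi,p_s}|$, and $h(1)\le1$. Moreover,
\[
h^*:=\max_{\pi'}h(\Delta^{\pi'})\ge\norm{M^\top\xi}\ge\beta/n^2\,,\qquad h(w)\le nh^*+2\delta\le5n^3Hh^*\,.
\]
Since $\Lambda\Delta^\pi\le\Lambda w\one_R+\alpha w$, the choice of $\pi$ gives
\[
h^*\le\Lambda h(w\one_R)+2\alpha h(w)\le\Lambda h(w\one_R)+h^*/2\,.
\]
Thus $h(w\one_R)\ge\rho:=\beta/(2n^2\Lambda)$ for every such $\xi$, which means that $Z(w\one_R)\supset[-\rho,\rho]^n$.

\emph{Step 4: the ball.}
Choose $g_1,\dots,g_n$ with $|g_j|\le w\one_R$ and $\sum_sg_j(s)p_s=\rho e_j$, and let $W$ be the span of the $G_\pi g_j$. If $v=G_\pi\sum_jc_jg_j$, then $((I-\gamma P\pi)v)(x_i)=\rho c_i$, so $|c_i|\le2\norm v/\rho$. Hence $W$ has dimension $n$, and $|\sum_jc_jg_j|\le(2n\norm v/\rho)\,w\one_R$. By Lemma~\ref{lem:flat} with $u=w$ and $\theta=\alpha/\Lambda$, we have $Q_0+v\in\cQ$ for all $v\in W$ with
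\[
\norm v\le\frac{\alpha\rho}{16nB\Lambda}=\frac{\delta}{640\,n^6(n+1)H^2B\Lambda^2}\,.
\]
The denominator is $(2dH\ell)^{O(\log(2d))}$ and $\delta>\Gamma\epsilon$. For $C$ large enough the radius exceeds $(d+2)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the MDP is not $(d,\Gamma\epsilon)$-linear, and take $W$ and $Q_0$ from Proposition~\ref{prop:dichotomy}. A spanner of the evaluation functionals on $W$ gives pairs $x_1,\dots,x_{d+1}$ at which the values of $v\in W$ can be prescribed freely, and for which $\norm v\le\sum_i|v(x_i)|$. So for every choice of signs there is a $Q\in\cQ$ with $Q(x_i)=Q_0(x_i)\pm\frac{d+2}{d+1}\epsilon$. A function within $\epsilon$ of $Q$ lies on the same side of each threshold $Q_0(x_i)$. The class therefore has pseudo-dimension at least $d+1$, which is a contradiction.
\end{proof}

\paragraph{Discussion}
When $d$ is large and both $d$ and $\log(1/\epsilon)$ are at most polynomial in $H$, Theorem~\ref{thm:main} bounds the blowup by $H^{O(\log d)}$, which matches Corollary~\ref{cor:neg}. Allowing $d^m$ features instead of $d+1$ changes only the constant in the exponent. Since $\Gamma\epsilon\to0$ as $\epsilon\to0$, a class of pseudo-dimension $d$ can contain $\cQ$ only if $\cQ$ spans at most $d+1$ dimensions. The features can also be chosen from the class itself, at the cost of adding $(d+1)\epsilon$ to the error.

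\paragraph{Comparison to supervised learning}
Nothing similar holds for an arbitrary set of target functions. The unit vectors have pseudo-dimension one, yet any $k$ features approximate $2k$ of them with error $\Omega(1/\sqrt k)$. The collapse is caused by the requirement to represent all policies of one MDP.

\paragraph{Query complexity}
\citet{LSW20} define $c^{\mathrm{est}}_\epsilon(\cH)$ as the minimax expected number of noiseless, adaptive evaluations needed to estimate a member of $\cH$ with error almost surely less than $\epsilon$. Their planner combines such an estimator with roll-outs. The next corollary shows that this scheme, run at high enough accuracy, applies only to MDPs that have good linear features. This holds even if $\cH$ is tailored to the MDP.

\begin{corollary}
If $\cQ\subset\cH$ and $c^{\mathrm{est}}_\epsilon(\cH)\le d$, then the MDP is $(d,\Gamma\epsilon)$-linear.
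\end{corollary}

\begin{proof}
Otherwise take $W$ and $Q_0$ from Proposition~\ref{prop:dichotomy}, and an estimator making fewer than $d+1$ queries in expectation. There is a set of at most $d$ pairs such that, with positive probability, the estimator queries only these pairs on input $Q_0$. Some $v\in W$ with $\norm v=\epsilon$ vanishes on this set. On that event the output is the same for $Q_0+v$ and $Q_0-v$, so its error is at least $\epsilon$ for one of them.
\end{proof}

\section{Optimal design over policies}\label{sec:design}

The Kiefer--Wolfowitz theorem is proved by maximising a determinant and then taking a small step towards another design. We will maximise the volume of $Z(\Delta^\pi)$. Here the step is not available, because the segment from $Q^\pi$ to $Q^{\pi'}$ may leave $\cQ$ immediately. Instead we show that a polynomial that is bounded on $\cQ$ stays bounded for a short distance in almost the same direction, even for complex step sizes.

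The result is stated for an abstract linear system, in which $\lambda(s)$ will be the probability of following $\pi'$ at state $s$. Let $b\in\R^\cS$, $L\in\R^{\cS\times\cS}$ and $y(z)=b+Lz$. For $\lambda\in\C^\cS$ with $I-\lambda L$ invertible, let $z_\lambda$ be the solution of $z=\lambda y(z)$ and let $y_\lambda=y(z_\lambda)$. Multiplying by $I-\lambda L$ verifies that
\begin{align}\label{eq:res}
z_\lambda-z_\mu=(I-\lambda L)^{-1}(\lambda-\mu)y_\mu\,.
\end{align}

\begin{proposition}\label{prop:ext}
Suppose that $B\ge1$, $\norm L\le B$, and that $\norm{(I-\lambda L)^{-1}}\le B$ and $\norm{y_\lambda}\le1$ for all $\lambda\in[0,1]^\cS$. Let $\omega\in(0,1]$, let $n\ge1$ be an integer, and put
\[
K=2^{14}B^5/\omega^3\,,\qquad t_0=K^{-1-\lceil4\log(3n)\rceil}\,.
\]
There is a $z^*\in\R^\cS$ with $\norm{z^*-z_{\one}}\le5B\omega$ and the following property. If $f$ is a complex polynomial of degree at most $n$ with $|f(z_\lambda)|\le1$ for all $\lambda\in[0,1]^\cS$, then $|f(tz^*)|\le K$ for all $t\in\C$ with $|t|\le t_0$.
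\end{proposition}

The proof shows that, at every scale, a ball near the origin is parametrised by vectors $\lambda$ that are almost real. We use Hadamard's three-circles theorem: for a function holomorphic on an annulus, the logarithm of its maximum modulus on $|\zeta|=\varrho$ is convex in $\log\varrho$.

\begin{proof}
\emph{Step 1: discarding coordinates that do not matter.}
By Brouwer's theorem there is a $\lambda^0\in[0,1]^\cS$ with
\[
\lambda^0=\min\big(1,\max(0,\,|y_{\lambda^0}|/(2\omega)-1)\big)\,.
\]
Let $E$ be its support. Then $|y_{\lambda^0}|\ge2\omega$ on $E$, and $|(1-\lambda^0)y_{\lambda^0}|\le4\omega$ everywhere. By \eqref{eq:res}, $\norm{z_\one-z_{\lambda^0}}\le4B\omega$.

Put $\kappa=\omega/(2B^2)$. Let $\lambda^*$ be zero outside $E$, and the projection of $\lambda^0$ onto $[\kappa,1-\kappa]$ on $E$. Write $z^*=z_{\lambda^*}$ and $y^*=y_{\lambda^*}$. By \eqref{eq:res}, $\norm{z^*-z_{\lambda^0}}\le B\kappa$, and so $\norm{y^*-y_{\lambda^0}}\le\omega$. Therefore
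\[
\norm{z^*-z_\one}\le5B\omega\,,\qquad\norm{z^*}\le1\,,\qquad|y^*|\ge\omega\text{ on }E\,.
\]
Let $\C^E$ be the space of vectors vanishing outside $E$. Note that $z_\lambda\in\C^E$ whenever $\lambda\in\C^E$. Define the non-decreasing function
\[
M(\theta)=\log\max\big(1,\ \max\{|f(z)|:z\in\C^E,\ \norm z\le\theta\}\big)\,.
\]
It suffices to prove that $M(t_0)\le\log K$. In Steps 2--4 we fix $\theta\in(0,\omega/2]$ and show that $M(\theta)\le\frac34M(K\theta)$.

\emph{Step 2: a polydisc of parameters.}
By Brouwer's theorem there is a $\mu\in[0,1]^\cS$ with
\[
\mu=m\lambda^*\,,\qquad\text{where }m=\theta/\max(\theta,|y_\mu|)\,.
\]
Then $m|y_\mu|\le\theta$, so $\norm{z_\mu}\le\theta$. Let $\Omega=\{\lambda\in\C^E:|\lambda-\mu|\le\kappa m\}$. Its real points lie in $[0,1]^\cS$, because $\kappa\le\lambda^*\le1-\kappa$ on $E$. For $\lambda\in\Omega$ we have $\norm{(\lambda-\mu)L}\le1/(2B)$, so $I-\lambda L$ has an inverse of norm at most $2B$. By \eqref{eq:res}, $\norm{z_\lambda}\le\theta+2B\kappa\theta\le2\theta$. We claim that
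\begin{align}\label{eq:half}
\log|f(z_\lambda)|\le M(2\theta)/2\qquad\text{for all }\lambda\in\C^E\text{ with }|\lambda-\mu|\le\kappa m/3\,.
\end{align}
Let $v=\frac25\operatorname{Re}(\lambda-\mu)+\frac23i\operatorname{Im}(\lambda-\mu)$ and $\lambda(\zeta)=\mu+\zeta v+\bar v/\zeta$, so that $\lambda(2)=\lambda$. For $1\le|\zeta|\le4$ we have $|\lambda(\zeta)-\mu|\le\frac{17}6|\lambda-\mu|$, and hence $\lambda(\zeta)\in\Omega$. Thus $\zeta\mapsto f(z_{\lambda(\zeta)})$ is holomorphic and bounded by $e^{M(2\theta)}$ on this annulus. On the inner circle $\lambda(\zeta)$ is real, so the function is bounded by one there. The three-circles theorem with radii $1,2,4$ gives \eqref{eq:half}.

\emph{Step 3: the polydisc covers a ball.}
Put $\eta=\kappa\theta/12$ and $\tau=\omega^3/(1152B^5)$, so that $B\tau\theta=\kappa\omega\eta/24$. Let $c=z_\mu+i\eta(z^*-z_\mu)\in\C^E$. Then $\norm c\le2\theta$ and
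\[
y(c)=y_\mu+i\eta(y^*-y_\mu)\,,\qquad c-\mu y(c)=i\eta(\lambda^*-\mu)y^*\,.
\]
Let $z\in\C^E$ with $\norm{z-c}\le\tau\theta$. Then
\[
|z-\mu y(z)|\le\eta(\lambda^*-\mu)+\kappa\omega\eta/12\,,\qquad|y(z)|\ge|y(c)|-\kappa\omega\eta/24\,.
\]
There are two kinds of coordinates in $E$.
\begin{itemize}
\item Where $|y_\mu|\le\theta$, we have $m=1$ and $\mu=\lambda^*$, so $|z-\mu y(z)|\le\kappa\omega\eta/12$. The imaginary part of $y(c)$ has modulus at least $\eta\omega/2$, so $|y(z)|\ge\eta\omega/4$.
\item Where $|y_\mu|>\theta$, we have $|z-\mu y(z)|\le2\eta=\kappa\theta/6$. The real part of $y(c)$ is $y_\mu$, so $|y(z)|\ge|y_\mu|/2=\theta/(2m)$.
\end{itemize}
In both cases $y(z)\ne0$ and $|z/y(z)-\mu|\le\kappa m/3$. Define $\lambda\in\C^E$ by $\lambda=z/y(z)$ on $E$. Then $z=z_\lambda$, and \eqref{eq:half} gives $\log|f(z)|\le M(2\theta)/2$.

\emph{Step 4: a gain at every scale.}
Let $z\in\C^E$ with $\norm z\le\theta$, so that $\norm{z-c}\le3\theta$. The point $c+\zeta(z-c)$ lies in the ball of Step 3 when $|\zeta|=\tau/3$. It has norm at most $(2+9/\tau)\theta\le K\theta$ when $|\zeta|=3/\tau$. The three-circles theorem at $\zeta=1$ gives
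\begin{align}\label{eq:gain}
M(\theta)\le\tfrac14M(2\theta)+\tfrac12M(K\theta)\le\tfrac34M(K\theta)\,.
\end{align}

\emph{Step 5: using the degree.}
A univariate polynomial of degree at most $n$ grows by at most a factor of $K^n$ between the unit circle and the circle of radius $K$. Restricting $f$ to complex lines through the origin gives $M(K\theta)\le M(\theta)+n\log K$. Combining this with \eqref{eq:gain} at $\theta=1/K\le\omega/2$ yields $M(1/K)\le3n\log K$. After $\lceil4\log(3n)\rceil$ further applications of \eqref{eq:gain},
\[
M(t_0)\le(3/4)^{4\log(3n)}\,3n\log K\le\log K\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $K$ and $t_0$ be the constants of Proposition~\ref{prop:ext} with $2B$ in place of $B$ and $\omega=\alpha/(20B^2)$. Put $\Lambda_0=nK/t_0$. For $Q\in\C^\cX$ define
\[
u_Q=\max\Big(\Delta_Q,\ \frac{\alpha w}{2\Lambda_0}\Big)\,,\qquad F(Q)=\sum_{I\subset\cS,\,|I|=n}|\det p_I|\prod_{s\in I}u_Q(s)\,,
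\]
where $p_I$ is the matrix with columns $(p_s)_{s\in I}$. The function $F$ is positive, and it is proportional to the volume of $Z(u_Q)$. Let $\pi$ maximise $F(Q^\pi)$. Write $u=u_{Q^\pi}$ and $u^I=\prod_{s\in I}u(s)$, and fix another policy $\pi'$.

\emph{Step 1: moving towards $\pi'$.}
Let $D=\pi'-\pi$ and
\[
Q[z]=Q^\pi+G_\pi(wz)\,,\qquad y(z)=DQ[z]/w\,.
\]
The linear part of $y$ is $L=w^{-1}DG_\pi w$, and stability gives $\norm L\le B$. For $\lambda\in[0,1]^\cS$ consider the policy $\pi_\lambda=\pi+\lambda D$. By \eqref{eq:pdl},
\[
(I-\lambda L)^{-1}=I+\lambda w^{-1}DG_{\pi_\lambda}w\,,\qquad z_\lambda=\lambda DQ^{\pi_\lambda}/w\,,\qquad Q[z_\lambda]=Q^{\pi_\lambda}\,.
\]
By stability the inverse has norm at most $2B$, and $\norm{y_\lambda}\le1$. So Proposition~\ref{prop:ext} provides a vector $z^*$ with $\norm{z^*-z_\one}\le\alpha/(2B)$. Let $q=G_\pi(wz^*)$. Since $Q^{\pi'}=Q[z_\one]$, stability gives
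\begin{align}\label{eq:split}
\Delta^{\pi'}\le\Delta^\pi+\Delta_q+\alpha w/2\,.
\end{align}

Fix $t\in\C$ with $|t|=t_0$. Each $u_Q(s)$ is a maximum of moduli of affine functions of $Q$. So there is a complex affine function $l_s$ with $l_s(Q^\pi+tq)=u_{Q^\pi+tq}(s)$ and $|l_s(Q)|\le u_Q(s)$ for all $Q$. The polynomial
\[
f(z)=\frac1{F(Q^\pi)}\sum_I|\det p_I|\prod_{s\in I}l_s(Q[z])
\]
has degree at most $n$. By the choice of $\pi$, it satisfies $|f(z_\lambda)|\le1$ for $\lambda\in[0,1]^\cS$. Hence
\begin{align}\label{eq:F}
F(Q^\pi+tq)\le KF(Q^\pi)\qquad\text{whenever }|t|=t_0\,.
\end{align}

\emph{Step 2: averaging over the circle.}
By Jensen's formula, the average of $\log|\zeta+t\zeta'|$ over $|t|=t_0$ is $\log\max(|\zeta|,t_0|\zeta'|)$. So the average of $\log u_{Q^\pi+tq}(s)$ is at least $\log\max(u(s),t_0\Delta_q(s))$. By convexity of the exponential, the average of $\prod_{s\in I}u_{Q^\pi+tq}(s)$ is at least
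\[
\prod_{s\in I}\max\big(u(s),t_0\Delta_q(s)\big)\ge\frac{t_0}n\sum_{s\in I}\Delta_q(s)\,u^{I\setminus\{s\}}\,.
\]
Multiplying by $|\det p_I|$, summing over $I$ and using \eqref{eq:F} gives
\begin{align}\label{eq:mixed}
\sum_{|J|=n-1}u^J\sum_s\Delta_q(s)\,|\det(p_J,p_s)|\le\Lambda_0F(Q^\pi)\,.
\end{align}

\emph{Step 3: from volumes to inclusion.}
Let $v\in Z(\Delta_q)$. For each $I$ with $\det p_I\ne0$, Cramer's rule expresses $v$ in the basis $p_I$, and the coefficient of $p_s$ has modulus $|\det(p_{I\setminus\{s\}},v)|/|\det p_I|$. Average these expressions with the weights $|\det p_I|\,u^I/F(Q^\pi)$, which sum to one. The result is $v=\sum_sg(s)p_s$ with
\[
|g(s)|\le\frac{u(s)}{F(Q^\pi)}\sum_{|J|=n-1}u^J|\det(p_J,v)|\le\Lambda_0u(s)\,,
\]
where the last step uses \eqref{eq:mixed}. Hence $Z(\Delta_q)\subset\Lambda_0Z(u)\subset\Lambda_0Z(\Delta^\pi)+\frac\alpha2Z(w)$. Together with \eqref{eq:split}, this proves the inclusion with the factor $\Lambda_0+1$, which is at most $(2B/\alpha)^{C'\log(2n)}$.
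\end{proof}

\section{Reinforcement learning}\label{sec:rl}

Once the features of Theorem~\ref{thm:main} are supplied, the theory for linear features applies unchanged. For example, Theorem 6.1 of \citet{LSW20} finds a policy with suboptimality $O(\Gamma\epsilon\sqrt d\,H^2)$ using a generative model.

A planner that prefers to keep its non-linear class needs only the $d$ anchors. Analyses of policy iteration with regression usually assume both a good representation and a data distribution that covers all policies \citep{Mun03}. The next theorem shows that the first assumption already implies the existence of a suitable distribution, namely $\nu=\frac1d\sum_{i=1}^dP(\cdot|x_i)$.

\begin{theorem}\label{thm:api}
Suppose the MDP is $(d,\delta)$-linear. Let $\pi_0$ be any policy, and for $t\ge0$ let $\pi_{t+1}$ be greedy with respect to a function $\hat Q_t$ with
\[
\frac1A\sum_{s,a}\nu(s)\big(\hat Q_t(s,a)-Q^{\pi_t}(s,a)\big)^2\le\xi^2\,.
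\]
Then the optimal action-value function satisfies $\norm{Q^*-Q^{\pi_t}}\le\gamma^tH+2d\sqrt A\,H^2\xi+H\delta$.
\end{theorem}

\begin{proof}
Let $e_t(s)=\max_aQ^{\pi_t}(s,a)-(\pi_{t+1}Q^{\pi_t})(s)$. Then $0\le e_t\le\Delta^{\pi_t}$. Also $e_t(s)\le2\max_a|\hat Q_t(s,a)-Q^{\pi_t}(s,a)|$, so the $\nu$-average of $e_t$ is at most $2\sqrt A\,\xi$. By part (ii) of Definition~\ref{def:linear},
\[
\gamma Pe_t\le\bar e:=2d\sqrt A\,\xi+\delta/H\,.
\]
By \eqref{eq:pdl}, $Q^{\pi_{t+1}}-Q^{\pi_t}=G_{\pi_{t+1}}(\pi_{t+1}-\pi_t)Q^{\pi_t}\ge-G_{\pi_{t+1}}e_t\ge-H\bar e$. Writing $V^*$ for the optimal value function,
\begin{align*}
0\le Q^*-Q^{\pi_{t+1}}&=\gamma P\big(V^*-\pi_{t+1}Q^{\pi_{t+1}}\big)\\
&\le\gamma P\big(V^*-\max_aQ^{\pi_t}(\cdot,a)+e_t+H\bar e\big)\le\gamma\norm{Q^*-Q^{\pi_t}}+H\bar e\,.
\end{align*}
The result follows by induction.
\end{proof}

The hypothesis is an ordinary regression guarantee. If $\cF$ has pseudo-dimension $d$ and error $\epsilon\le\xi/2$, then least squares over $\cF$, truncated to $[0,H]$, achieves it with high probability from $\mathrm{poly}(d,H,1/\xi)$ roll-outs \citep{AB99}.

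\paragraph{Finding the features}
The features and anchors depend on the MDP, and we claim only that they exist. A class can describe many MDPs at once, and identifying the right features may be expensive. The unit vectors are an example. Each is represented by a single feature, but finding the rewarding action among $k$ takes $(k+1)/2$ queries \citep[Lemma 2.2]{LSW20}.

\section{Conclusions}

Do non-linear classes give good representations for more MDPs than linear features do? They do if the errors must be polynomially related. They do not if a blowup of $H^{\Theta(\log d)}$ is acceptable, and in the regime described in Section~\ref{sec:pos} this is the exact order of the exponent. A sufficiently accurate network always contains $d+1$ functions that would have served as linear features. Its remaining advantage is that the designer need not know which functions these are.

Several questions remain. When $H$ is much smaller than $d$, there is a gap between $H^{\Omega(\log d)}$ and $(dH)^{O(\log d)}$, and we do not know whether the dependence on $\log(1/\epsilon)$ is needed. The negative result uses the fact that a stationary policy cannot consult a clock, so polynomial accuracy might suffice for finite-horizon problems. Finally, the proof relies on randomised policies. For linear features it makes no difference whether they are included, because their value functions lie in the convex hull of those of deterministic policies \citep{DTL19}. Our results do not cover non-linear classes that represent only the deterministic policies.

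\begin{thebibliography}{99}

\bibitem[Anderson and Mont\'ufar(2026)]{AM26}
R.~A. Anderson and G.~Mont\'ufar. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.

\bibitem[Anthony and Bartlett(1999)]{AB99}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Awerbuch and Kleinberg(2008)]{AK08}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Bellemare et~al.(2019)]{BDD19}
M.~G. Bellemare, W.~Dabney, R.~Dadashi, A.~Ali Ta\"iga, P.~S. Castro, N.~Le Roux, D.~Schuurmans, T.~Lattimore, and C.~Lyle. A geometric perspective on optimal representations for reinforcement learning. In \emph{NeurIPS}, 2019.

\bibitem[Dadashi et~al.(2019)]{DTL19}
R.~Dadashi, A.~Ali Ta\"iga, N.~Le Roux, D.~Schuurmans, and M.~G. Bellemare. The value function polytope in reinforcement learning. In \emph{ICML}, 2019.

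\bibitem[Du et~al.(2020)]{DKWY20}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.

\bibitem[Foster et~al.(2022)]{FKSX22}
D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}, 2022.

\bibitem[Goreinov and Tyrtyshnikov(2001)]{GT01}
S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.

\bibitem[Huang et~al.(2021)]{HHK21}
B.~Huang, K.~Huang, S.~M. Kakade, J.~D. Lee, Q.~Lei, R.~Wang, and J.~Yang. Going beyond linear RL: Sample efficient neural function approximation. In \emph{NeurIPS}, 2021.

\bibitem[Ke et~al.(2026)]{KZW26}
Y.~Ke, Z.~Zhang, and R.~Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

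\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Lattimore et~al.(2020)]{LSW20}
T.~Lattimore, Cs.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem[Mityagin and Henkin(1963)]{MH63}
B.~S. Mityagin and G.~M. Henkin. Inequalities between $n$-diameters. \emph{Proceedings of the Seminar on Functional Analysis, Voronezh}, 7, 1963.

\bibitem[Munos(2003)]{Mun03}
R.~Munos. Error bounds for approximate policy iteration. In \emph{ICML}, 2003.

\bibitem[Paw{\l}ucki and Ple\'sniak(1986)]{PP86}
W.~Paw{\l}ucki and W.~Ple\'sniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. \emph{Mathematische Annalen}, 275, 1986.

\bibitem[Weisz et~al.(2022)]{WGKS22}
G.~Weisz, A.~Gy\"orgy, T.~Kozuno, and Cs.~Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. In \emph{NeurIPS}, 2022.

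\bibitem[Weisz et~al.(2023)]{WGS23}
G.~Weisz, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

For each $s\in R$ there are an action $a_s$ and a sign $e(s)\in\{\pm1\}$ with
\[
e(s)\big(Q^\pi(s,a_s)-(\pi Q^\pi)(s)\big)\ge\theta u(s)/2\,.
\]
Set $e=0$ outside $R$, and let $g_0=\frac\theta{8B}eu$ and $Q_0=Q^\pi+G_\pi g_0$. Given $g$ as in the statement, put $g'=g_0+g$ and $Q=Q_0+G_\pi g=Q^\pi+G_\pi g'$. Then $g'$ is supported on $R$ and $0\le eg'\le\frac\theta{4B}u$. It follows that $\Delta_{G_\pi g'}\le\theta u/4$, and so for $s\in R$,
\[
e(s)\big(Q(s,a_s)-(\pi Q)(s)\big)\ge\theta u(s)/4\ge e(s)g'(s)\ge0\,.
\]
Mixing $\pi(\cdot|s)$ with $a_s$ at each $s\in R$ therefore gives a policy $\mu$ with $\mu Q=\pi Q+g'$. By the definition of $G_\pi$,
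\[
Q=r+\gamma P\pi Q+\gamma Pg'=r+\gamma P\mu Q\,,
\]
so $Q=Q^\mu\in\cQ$. \qed

\section{Proof of Corollary~\ref{cor:neg}}\label{app:neg}

Let $\lambda\in(0,1/2)$ have binary entropy $1/(2m)$. Apply Proposition~\ref{prop:neg} with $T=\lceil m\log_2d\rceil+2$ and $j=\lfloor\lambda T\rfloor$. Since $2^{T-2}\ge d^m$, part (b) covers every $k\le d^m$. The entropy bound for binomial sums gives $N\le2^{T/(2m)}\le3\sqrt d$. The pseudo-dimension is thus at most $54(T+4)\sqrt d$, which is at most $d$ when $d$ is large. Finally, for large $d$ the assumption $H\ge\log^3d$ implies $T/(H-1)\le H^{-1/2}$. The error is then at most $H^{-j/2}\le H^{-c\log d}$, with $c>0$ depending only on $m$. \qed

\end{document}
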